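# How Often Must the Fusion Center Reschedule? A Sharp Lower Bound for Blind Scheduling of Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) assigns $k$ channels to $m$ energy harvesting nodes with infinite batteries and sees only the outcomes of their transmission attempts. Round Robin announces its schedule once and can be very inefficient. The policy UROP may revise its schedule in every slot. This paper asks how far the number $r$ of announcements can be reduced. For one channel, arbitrary harvests fixed in advance and a sufficiently long horizon, the least worst-case expected loss is a fraction $(1+o(1))\sqrt{\ln m/(2r)}$ of the capacity, when $r$ grows faster than $\ln m$ and more slowly than every power of $m$. The lower bound covers randomized policies that choose their announcement times adaptively. For $k$ channels, the same law holds with $m$ replaced by a bound $P\le m/(kr^6)$ on the node densities. For one channel, a fixed density below one and bursts of size at most $m$, the unspent energy can be kept at $O(m)$ throughout a long horizon with one announcement every $d$ slots if and only if $d=O(m/\ln m)$.

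## I. Introduction

An energy harvesting (EH) sensor spends energy on control traffic as well as on data. Reporting its battery state is one such cost. Listening for the next schedule is another.

Gul and Uysal-Biyikoglu [1] study how to avoid the first cost. They show that the efficiency of Round Robin (RR) can be as low as $k/m$. They then propose UROP, which keeps a node on a channel until an attempt fails and then moves to the next node in a cyclic order. Their Theorem 5 states an expected loss of at most $2m/(1-D)$ packets at density $D<1$. The analysis is continued in [2], and myopic policies for finite batteries are treated in [3]. In these works the FC may react in every slot, so the second cost is not counted.

This paper keeps the model of [1] and counts the schedule announcements. RR makes one, while UROP makes one after every slot with a failure. We ask what can be achieved in between.

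Related questions arise elsewhere. Bandwidth allocation trades latency against utilization and the number of allocation changes [4], and randomized latency lower bounds are known for one session [5]. Multiplicative adjustment of a job's allocation between time quanta is analyzed in [6]. In adversarial bandits, a feedback delay $d$ enters the regret through a term $d\ln m$ [7]. That benchmark is a fixed arm and unclaimed rewards disappear, whereas our benchmark is the best schedule and energy is stored.

The closest work that we know is that of Perez-Salazar, Menache, Singh and Toriello [8]. They divide one resource among queues in equal steps and observe only which queues are empty. They give a multiplicative-weights policy with an additive loss polynomial in the number of queues, together with service guarantees not considered here. They also prove a square-root lower bound for deterministic policies and two queues, which in our terms is a loss of $\Omega(1/\sqrt r)$.

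In the regime stated in the abstract, we obtain both the dependence on the number of nodes and the leading constant. The lower bound allows randomization, observation of every slot and freely chosen announcement times. For one channel, a loss $\delta$ then takes $(1+o(1))\ln m/(2\delta^2)$ announcements, whereas about $1/\delta$ suffice with battery knowledge. With $o(\ln m)$ announcements, the worst-case efficiency tends to zero, as it does for RR.

Random offsets and hard distributions with tails of order $1/x$ are standard in online bidding [9], and we borrow both ideas. Here the delay of stored energy also matters. This leads to a logarithmic correction in the hard distribution and to a policy whose allocations follow a Gaussian curve.

Section II gives the model, and Section III proves the lower bound. Section IV analyzes a framed version of UROP. Section V constructs a policy that meets the lower bound. Section VI treats densities below one and delayed feedback, and Section VII concludes.

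## II. System Model and Problem Formulation

There are $m$ data backlogged nodes, $k$ channels and $N$ slots. Node $i$ has harvested $E_i(t)$ units of energy by slot $t$, where $E_i$ is nondecreasing and $E_i(0)=0$. Energy is usable in the slot in which it arrives. Batteries are infinite and do not leak.

At most $k$ distinct nodes are scheduled in a slot. A scheduled node spends one unit to send a packet if it can. Otherwise its attempt *fails*. The harvest does not depend on the FC's random choices.

An *announcement* specifies a schedule for all remaining slots, which stays in force until the next announcement. The period between announcements is a *frame*. The FC sees every outcome immediately, and may use these outcomes and private randomness to decide when and what to announce. An *$r$-policy* makes at most $r$ announcements, including the initial one.

Let $V(t)$ be the number of packets sent by slot $t$. The usable harvest, the stored energy and the idle capacity are
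$$E(t)=\sum_i\lfloor E_i(t)\rfloor,\qquad W(t)=E(t)-V(t),\qquad Z(t)=kt-V(t).$$
Let $V^{opt}$ be the largest throughput of a schedule that knows the harvest. The *loss* is
$$\ell=\frac{V^{opt}-V(N)}{kN}.$$

Following [1], a harvest is *admissible* if $V^{opt}=E(N)$. Its *density* is $E(N)/(kN)$, and node $i$ has density $\lfloor E_i(N)\rfloor/(kN/m)$. For an admissible harvest of density one, $1-\ell$ is the efficiency of [1].

A harvest is *$P$-bounded* if all node densities are at most $P$. Policies may know $m,k,N,r$ and $P$. For $k=1$, the value $P=m$ imposes no restriction, since truncating $E_i$ at $N$ changes no outcome. Asymptotic statements refer to sequences of parameters with
$$P\to\infty,\qquad P\le m/k,\qquad \ln r=o(\ln P).\tag{1}$$

**Remark 1 (Idle capacity and stored energy):** Put $I=\max_{0\le t\le N}(kt-E(t))$. Since $V^{opt}\le E(t)+k(N-t)$ for every $t$,
$$V^{opt}-V(N)\le Z(N)-I,\qquad W(t)\ge Z(t)-I.\tag{2}$$

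**Remark 2 (An informed FC):** Let $k=1$, and suppose that the FC reads the batteries every $d=\lceil N/r\rceil$ slots and schedules the energy it sees. If the last frame with an idle slot starts at time $t$, then $V(N)\ge E(t)+N-t-d$. Hence $\ell\le d/N$.

Sections III and V use *normalized units*. Energy and channel-slots are divided by $kN$, and time is divided by $N$. An interval of length $\tau$ then has capacity $\tau$.

## III. Limits of Scheduling with Few Announcements

We first construct a random harvest and prove three lemmas. Until Theorem 1, assume (1), $N\ge m/k$ and $\ln P=O(r)$, and fix $D\in(0,1]$. Set
$$\Lambda=\ln(P/r^{23}),\qquad \lambda=\sqrt\Lambda,\qquad \alpha=1-\frac1{2\lambda},\qquad m'=\lceil m/r^3\rceil,$$
$$a_0=\frac{D}{m'(1+2\Lambda)},\qquad A=a_0e^\Lambda,\qquad a_1=Ae^{-\lambda}.$$
Then $\Lambda=(1-o(1))\ln P$ and
$$\Lambda A\le \frac{P}{2mr^{20}}\le\frac1{2kr^{20}}.\tag{3}$$

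Let $w(a)$ be $\ln(A/a)$ clipped to $[\lambda,\Lambda]$. Define a random variable $X\ge a_0$, with tail $S(a)=\Pr(X\ge a)$, by
$$S(a)=\frac{a_0}{a}\sqrt{\frac{\Lambda}{w(a)}}\qquad(a_0\le a\le a_1).$$
The remaining probability $S(a_1)$ is placed at $a_1(1+2\lambda)\le A$. On $[a_0,a_1]$, direct calculation gives
$$-\frac{d\ln S}{d\ln a}\ge\alpha,\qquad \mathbb E(X-a)^+=2a_0\sqrt{\Lambda w(a)}.\tag{4}$$
In particular, $\mathbb EX=D/m'$.

Let $t_*$ be the last slot boundary not exceeding $1-1/r$. Each node $i\le t_*m'$ harvests an independent copy $X_i$ of $X$ in slot $\lceil iN/m'\rceil$. Nothing else is harvested. By (3), this harvest is $P$-bounded and has total variance at most $r^{-20}$. The fractions of a packet add up to at most $m'/(kN)\le2r^{-3}$. By Kolmogorov's inequality, with probability $1-O(1/r)$,
$$|E(t)-D\min\{t,t_*\}|\le r^{-2}\quad\text{for all }t.\tag{5}$$

Every realization satisfying (5) is admissible. To see this, serve as many nodes with usable energy as possible in every slot. Let $t_0\le t_*$ be the end of the last slot up to $t_*$ with an idle channel, or $0$ if there is none. Then $W(t_0)\le kA$. Suppose some node has usable energy at the end. After $t_*$, all channels are then busy except possibly while that node transmits, which takes time at most $kA$. So at least $1-t_0-kA$ is sent after $t_0$. Only $kA+t_*-t_0+2r^{-2}$ is available, a contradiction.

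The first lemma allows us to handle frames whose ends depend on the outcomes.

**Lemma 1 (Uniform concentration):** *Let $G_i(t)$ be independent nondecreasing processes on a finite time set, with values in $[0,b]$. If $G=\sum_iG_i$ satisfies $\mathbb EG(t)\le M$ for all $t$, then for every $\eta>0$,*
$$\mathbb E\max_t|G(t)-\mathbb EG(t)|\le\eta+(M+\eta)\sqrt{2b/\eta}.$$

***Proof of Lemma 1:*** Group the times by the value of $\lfloor\mathbb EG(t)/\eta\rfloor$. This gives at most $M/\eta+1$ intervals. By monotonicity, the deviation within an interval exceeds the larger deviation at its two ends by at most $\eta$. Each end has variance at most $bM$. The expected maximum over the ends is at most the square root of the sum of these variances. ∎

Define a potential by $\psi(a)=2a_0(w(a)-\lambda)/S(a)$ for $a<a_1$, and $\psi(a)=0$ otherwise. Consider a node whose attempts since its harvest total $a$, all successful. Suppose that a frame raises this total to $b$. Put
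$$R=X-a,\qquad Y=(\min\{b,A\}-X)^+,\qquad \Gamma=\psi(a)-\psi(b)\mathbf 1\{X\ge b\}.$$
Here $R$ is the node's remaining energy, $Y$ is a lower bound on its failures, and $\Gamma$ is the decrease in its potential. Bars denote expectations given $X\ge a$.

**Lemma 2 (One node in one frame):** *If $0\le a\le b$ and $S(a)>0$, then*
$$\psi(a)\le\bar R,\qquad \bar\Gamma\le2\sqrt{\bar R\,\bar Y/(\alpha\Lambda)}.$$
*As a function of $b$, $\Gamma$ has total variation at most $4\Lambda X$.*

***Proof of Lemma 2:*** The claims are immediate for $a\ge a_1$. Otherwise put $a'=\max\{a,a_0\}$, $w=w(a)$ and $\gamma=w(a)-w(b)$. By (4),
$$S(a)\bar R\ge2a_0\sqrt{\Lambda w}\ge2a_0w,\qquad S(a)\bar\Gamma=2a_0\gamma.$$
This proves the first claim. By (4) and the inequality $1-e^{-\alpha y}\ge\alpha(1-e^{-y})$,
$$S(a)\bar Y=\int_a^{\min\{b,A\}}(S(a)-S(x))\,dx\ge a'S(a')\int_0^\gamma(1-e^{-\alpha y})e^y\,dy\ge\frac{\alpha a_0\gamma^2}{2}\sqrt{\frac\Lambda w}.$$
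Multiplying the bounds on $\bar R$ and $\bar Y$ proves the second claim.

On $[a_0,a_1]$ we have $\psi(x)=2x(w(x)-\lambda)\sqrt{w(x)/\Lambda}$. Differentiation shows that $\psi$ is $2\Lambda$-Lipschitz. Thus $\Gamma$ varies by at most $2\Lambda X$ up to $b=X$, and then makes one jump of size $\psi(X)\le2\Lambda X$. ∎

**Lemma 3 (Announcements, storage and idleness):** *For any $2r$-policy, with probability $1-O(1/r)$, both (5) and the following hold. Let an interval in $[0,t_*]$ consist of $s$ consecutive frames, with total length $\tau$ and idle capacity $z$. If $W(t)\le W$ throughout it, including its endpoints, then*
$$D\tau-W-o(1)\le(2+o(1))\sqrt{\frac{(sW+2)(z+r^{-4})}{\ln P}}.\tag{6}$$
*The error terms do not depend on the policy or the interval.*

***Proof of Lemma 3:*** Fix the FC's random choices, and condition on the history at the start of a frame. Call a harvesting node *live* if it has not failed since its harvest. This includes nodes whose harvest is still to come. Let $a_i$ be the total of its attempts since its harvest.

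The event that this history occurs is an intersection of events concerning single nodes. For a live node, that event is $X_i\ge a_i$. So the live $X_i$ are conditionally independent, with the laws used in Lemma 2.

For each possible end $t$ of the frame, the announced schedule determines the new totals $b_i(t)$. Let $R(t),Y(t),\Gamma(t)$ be the sums of the three quantities over the live nodes that have harvested by $t$. By Lemma 2 and Cauchy–Schwarz, their conditional means satisfy
$$\bar\Gamma(t)\le2\sqrt{\bar R(t)\bar Y(t)/(\alpha\Lambda)}\quad\text{for every }t.\tag{7}$$

The summands of $R(t)$ and $Y(t)$ are nondecreasing and bounded by $A$, and $Y(t)\le1$. Each summand of $\Gamma(t)$ is a difference of two nondecreasing processes with values in $[0,4\Lambda X_i]$. Apply Lemma 1 with
$$b=2r^{-20},\qquad\eta=r^{-6},\qquad M=1+4\Lambda\sum_i\mathbb E[X_i\mid\text{history}].$$
Since $\mathbb EM=O(r)$, the largest deviations of the three sums from their conditional means have expectation $O(r^{-6})$ per frame. By Markov's inequality, these deviations total at most $r^{-4}$ over all frames, with probability $1-O(1/r)$. Assume this and (5).

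Now evaluate all sums at the actual frame ends, and add over the $s$ frames. In each frame, $R$ is at most $W+2r^{-3}$ plus the harvest of that frame. Hence
$$\sum\bar R\le sW+2,\qquad \sum\bar Y\le z+r^{-4}.$$

The sum of the $\Gamma$'s telescopes. At least $\tau m'-1$ nodes harvest during the interval, and each brings potential $\psi(0)=(1-o(1))D/m'$. By Lemma 2, the potential left at the end is at most $\bar R$ at the start of the next frame, which is at most $W+o(1)$. Thus $\sum\Gamma\ge D\tau-W-o(1)$. Summing (7) and applying Cauchy–Schwarz gives (6). ∎

**Theorem 1 (Lower bound):** *Assume (1) and $N\ge m/k$. For every $r$-policy there is an admissible $P$-bounded harvest of density $1-o(1)$ on which*

*(i) $\displaystyle\mathbb E\ell\ge\frac1{1+2\sqrt{r/\ln P}}-o(1)$;*

*(ii) $\displaystyle\mathbb E\ell\ge(1-o(1))\sqrt{\frac{\ln P}{2r}}$, provided that $r/\ln P\to\infty$.*

***Proof of Theorem 1:*** Take $D=1$. On the event of Lemma 3,
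$$W(t)\le Z(t)+r^{-2},\qquad \ell\ge Z(t_*)-O(1/r).$$
It suffices to bound $\ell$ on this event, since averaging then yields a fixed harvest satisfying (5). We may add announcements that repeat the current schedule.

(i) Add an announcement at $t_*$ and apply (6) to $[0,t_*]$. This gives
$$1-Z(t_*)-o(1)\le(2+o(1))Z(t_*)\sqrt{r/\ln P},$$
as required. To remove the assumption $\ln P=O(r)$, replace $r$ by $\max\{r,\lceil\kappa\ln P\rceil\}$ and let $\kappa$ tend to zero slowly.

(ii) Fix an integer $\nu$. Add announcements at $0=t_0<\dots<t_\nu=t_*$, spaced $(1+o(1))/\nu$ apart. Let the $j$th interval contain $s_j$ frames, and put $z_j=Z(t_j)+(j+1)r^{-2}$. If $z_\nu\ge\sqrt{\ln P/r}$, we are done. Otherwise every $z_j$ is $o(1)$, and (6) gives
$$(1-o(1))\frac{\sqrt{\ln P}}{2\nu}\le\sqrt{s_jz_j(z_j-z_{j-1})}.$$
Discard the at most $\sqrt\nu$ indices with $z_j-z_{j-1}>z_\nu/\sqrt\nu$. Over the remaining indices,
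$$\sum z_j(z_j-z_{j-1})=\frac12\sum\left[z_j^2-z_{j-1}^2+(z_j-z_{j-1})^2\right]\le\frac{1+\nu^{-1/2}}2z_\nu^2.$$
Since $\sum s_j\le r+\nu$, Cauchy–Schwarz yields
$$z_\nu\ge(1-o(1))\frac{1-\nu^{-1/2}}{\sqrt{1+\nu^{-1/2}}}\sqrt{\frac{\ln P}{2r}}.$$
Finally, $\ell\ge z_\nu-O(1/r)$ and $\nu$ is arbitrary. ∎

## IV. Efficiency of a Framed UROP

For one channel, a simple deterministic policy attains the optimal order. This section uses packets and slots as units. The policy has frames of $d$ slots and operates as follows.

1. Begin a *cycle* by making all nodes active, in a fixed order.
2. Fill the next frame by going cyclically through the active nodes, starting with the first.
3. Deactivate the nodes that failed in the frame. Go to Step 1 if no active node remains, and to Step 2 otherwise.

For $d=1$, this is UROP. Call a harvest *$(D,\sigma)$-regular* if $E(t)-E(t')\le Dk(t-t')+\sigma$ for all $t'\le t$.

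**Theorem 2 (Efficiency of framed UROP):** *Let $k=1$ and $G=\sum_{j=1}^m\lceil d/j\rceil\le m+d(1+\ln m)$.*

*(i) Every harvest satisfies $V^{opt}-V(N)\le\sqrt{2GN}+2G$.*

*(ii) Every $(D,\sigma)$-regular harvest with $0<D<1$ satisfies $W(t)\le\sigma+2G/(1-D)$ for all $t$.*

***Proof of Theorem 2:*** If $h$ of $j$ active nodes fail in a frame, they cause at most $h\lceil d/j\rceil\le\sum_{i=j-h+1}^j\lceil d/i\rceil$ idle slots. So a cycle has at most $G$ idle slots. Every node fails in a completed cycle, so such a cycle sends all the usable energy stored at its start.

(i) Put $F=Z(N)-I$. Number the cycles backwards, starting with $0$ for the last. By (2), cycle $j\ge1$ sends at least $F-(j+1)G$ packets, and it exists whenever this number is positive. Therefore
$$N\ge\sum_{j\ge1}(F-(j+1)G)^+\ge\frac{((F-2G)^+)^2}{2G}.$$
The claim follows from (2).

(ii) Let $t'\le t$ be the last cycle start with $W(t')\le DG/(1-D)$. Regularity gives
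$$W(t)\le W(t')+\sigma+\big[Z(t)-Z(t')-(1-D)(t-t')\big].$$
The first and last cycles contribute at most $G$ each to the bracket. Any other cycle has $z\le G$ idle slots and $v>DG/(1-D)$ packets, so it contributes $Dz-(1-D)v\le0$. ∎

With $d=\lceil N/r\rceil$ and $N\ge mr$, part (i) is within a factor $2+o(1)$ of Theorem 1(ii) for $P=m$. The next section closes this gap.

## V. An Asymptotically Optimal Online Policy

In this section, assume (1), $r/\ln P\to\infty$, and either $k=1$ or $P\le m/(kr^6)$. The last condition keeps a node from needing more than one channel, much as [1] first excludes elephant nodes.

### A. The Gaussian Ramp Policy

We first describe a fractional system. A node is *offered* a real amount of capacity in each frame, spread evenly over its slots, and uses as much as its energy allows. If $O_i(t)$ is its cumulative offer, its cumulative unused offer, in packets, is
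$$\max_{0\le t'\le t}\big(O_i(t')-\lfloor E_i(t')\rfloor\big).\tag{8}$$
The same formula counts failures in the original system, and (2) holds in both systems. The proof of Theorem 3 converts offers into slots.

In normalized units, set
$$L=\ln(Pr^2),\qquad \delta=\sqrt{\frac L{2r}},\qquad \varepsilon=\max\Big\{\delta^{1/8},\sqrt{\ln(2r^6)/L}\Big\},\qquad K=\lceil1/\varepsilon\rceil,$$
$$p=\frac{(1+4\varepsilon)K}r,\qquad n_0=\frac{\varepsilon^2\delta}p,\qquad B=\frac\delta{\varepsilon^2},\qquad H=\frac{3B}\varepsilon.$$
Both $\delta$ and $\varepsilon$ tend to zero. Let $\theta=\sqrt N/(kN)$, which is $\sqrt N$ packets.

A *stage* consists of $K$ frames, and $p$ is its intended average duration. A *block* is a sequence of stages with a common real parameter $n\ge n_0$. The first block has $n=n_0$. The policy operates as follows.

1. **Ramp.** Every node starts the block at level 1. A node $i$ at level $j$ has quota $x_i=(g_j-g_{j-1})/K$, where
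$$g_j=\frac{2P}m\exp\!\big(-L((1-j/n)^+)^2\big).$$
The node is *small* if $x_i\le r^{-6}$.

2. **Offers.** In the first frame of a stage, each small node is offered an independent amount $U_i$, uniform on $(0,x_i]$. Every other offer to a node that has not been dropped is $x_i$. A frame's length is $r^{-2}$ plus the sum of the *mean* offers, rounded up to whole slots.

3. **Dropping.** After each frame, drop a node for the rest of the stage if its unused offer in this stage exceeds a fresh uniform threshold in $[0,\theta]$. After the stage, dropped nodes return to level 1 and the others rise one level.

4. **End of a block.** Let $s$ be the number of stages and $T$ the total offer so far in the block. End the block after the first stage with $s\ge n/\varepsilon$ or $T+ps\ge B$.

5. **Pacing.** Pause for a time $q$, rounded up to whole slots. The next block has parameter
$$n'=\frac n{1-y},\qquad y=\frac{T+q-ps}H,$$
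where $q\ge0$ is the smallest value for which $n'\ge n_0$.

Each announcement leaves all slots after its offers empty, so pauses need no announcements.

A stage *overflows* if its first-frame offers exceed the capacity of that frame. For the analysis, we let that stage finish with its offers honored and then stop. We also stop on reaching time 1, after finishing the current stage or pause with no further harvest. A block stopped without its pause has $q=0$, and its $n'$ is defined by the same formula.

### B. Efficiency of the Policy

Put $c=Le^{2L/n_0}/(K-1)$. Since $\delta\le\varepsilon^8$, the definitions give
$$\frac L{n_0}=O(\varepsilon^5),\qquad \frac c{n_0}=O(\delta/\varepsilon^2),\qquad cp=(2+O(\varepsilon))\delta^2,\qquad \frac1r\le2\delta^2.\tag{9}$$
Also $mg_0=2/r^2$, and a block has at most $B/p+1\le r$ stages. Take $N$ large enough that $r\theta\le g_0/2$ and $1/N\le r^{-2}$.

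**Lemma 4 (Random offset):** *The unused offer $f_i$ of a node in a stage is at most $x_i\mathbf 1\{i\text{ is dropped}\}+\theta$. For a small node, conditionally on the past at the start of the stage,*
$$\mathbb Ef_i\le\frac{x_i}2\Pr(i\text{ is dropped})+\theta.$$

***Proof of Lemma 4:*** The first claim follows from Step 3. For the second, write $x=x_i$ and fix all randomness except $U_i$. Frame lengths use mean offers, so the frame boundaries do not depend on $U_i$ until node $i$ is dropped.

Let $\phi_h(u)$ be its unused offer in the first $h$ frames if $U_i=u$ and it is never dropped. By (8), $\phi_h$ is 1-Lipschitz and $\phi_1(0)=0$. Moreover, $\phi_{h+1}(0)\le\phi_h(x)$, because the left side offers the same amounts later.

Define $\phi((h-1)x+u)=\phi_h(u)$ for $0<u\le x$, and $\phi(0)=0$. It follows that
$$\phi(\xi')\ge\phi(\xi)-(\xi-\xi')\qquad(0\le\xi'\le\xi).$$
Let $Q$ be the set of points $(h-1)x+u$ for which $U_i=u$ leads to a drop after frame $h$. Each residue modulo $x$ occurs in $Q$ at most once, and $Q$ has measure $|Q|=x\Pr(\text{drop})$.

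Suppose that $\xi\in Q$ and $\phi(\xi)=\theta+\beta$ with $\beta>0$. Then $\phi>\theta$ on $(\xi-\beta,\xi]$. Every point of this interval is therefore congruent to a point of $Q$ no larger than itself. This forces $\beta\le x$, and hence $\beta\le|Q\cap(0,\xi]|$. Consequently,
$$\int_Q(\phi-\theta)\le\frac{|Q|^2}2\le\frac{x|Q|}2.$$
Divide by $x$, and use $f_i\le\theta$ when there is no drop. ∎

A *run* is one climb of a node from level 1 within a block. It is *completed* if it ends in a drop.

**Lemma 5 (One block):**

*(i) No node passes level $\lceil n\rceil$. A node at level $j$ that has sent $v$ in its run has*
$$x_i\le\frac{2c(n-j+1)v}{n^2}+g_0.\tag{10}$$

*(ii) Every stage has $\sum_ix_i\le1$, and the block has $T+ps\le3B$.*

*(iii) If $W\ge J\ge0$ at every stage start in the block, then $\sum jv\ge(s-n)J$. The sum is over completed runs, where $j$ is the last level of a run and $v$ is the amount sent in it.*

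***Proof of Lemma 5:*** (i) A node that passes levels $1,\dots,j$ sends at least $(1-1/K)(g_j-g_0)-r\theta$. For $j=\lceil n\rceil$, this exceeds its total usable energy, which is at most $P/m$. The same estimate gives $g_{j-1}\le v/(1-1/K)+2g_0$ for a node at level $j$. Now (10) follows from (9) and
$$g_j-g_{j-1}\le g_j\ln\frac{g_j}{g_{j-1}}\le e^{2L/n}g_{j-1}\frac{2L(n-j+1)}{n^2}.$$

(ii) A stage starts with $T<B$. By (10), $K\sum_ix_i\le2KcB/n_0+2K/r^2\le B$. Also $p\le B$.

(iii) At each of the first $s-\lceil n\rceil+1$ stage starts, every node is in a run that will be completed within the block. A drop requires the node to run out of usable energy in that stage. So the run sends at least what the node held at that start. A run of length $j$ is counted at most $j$ times. ∎

Let $f$ be the total unused offer in a block. Lemma 4 and (10) give
$$f\le\frac{2cT}{n_0}+\frac{4s}{r^2}=O(\delta^2/\varepsilon^4).\tag{11}$$
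Let $\Delta$ be the sum of $f+q$ over all earlier blocks, minus $I$. By (2), $W\ge\Delta^+$ at every stage start in the current block.

**Lemma 6 (Pacing):** *(i) Summed over all blocks, $p\sum s\le1+4\varepsilon$. Hence there are at most $r$ frames. (ii) A block with $q>0$ has $\Delta+f+q\le5\varepsilon\delta$.*

***Proof of Lemma 6:*** If $q>0$, then $n'=n_0\le n$, so $T+q\le ps$. Together with Lemma 5(ii), this gives $|y|\le\varepsilon$ for every block.

(i) Over all blocks but the last, $\sum(T+q)\le1$. Over the same blocks, $\prod(1-y)\le1$, since the last block has $n\ge n_0$. The inequality $\ln(1-y)\ge-y-\varepsilon|y|$ now gives
$$(1-\varepsilon)\sum ps\le(1+\varepsilon)\sum(T+q)\le1+\varepsilon.$$
The last block adds at most $3B\le3\varepsilon^6$ to $\sum ps$.

(ii) Here $n\le2n_0$, so $T+q\le ps\le3\varepsilon\delta$. Thus $T+ps<B$, and the block ended with $s\ge n/\varepsilon$. Lemma 5(iii) gives $(s-n)\Delta^+\le(n+1)T\le(n+1)ps$. Therefore $\Delta\le(n+1)p/(1-\varepsilon)\le\varepsilon\delta$. By (11), $f\le\varepsilon\delta$. ∎

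**Theorem 3 (Optimal loss):** *Assume (1), $r/\ln P\to\infty$, and either $k=1$ or $P\le m/(kr^6)$. If $N$ is sufficiently large in terms of $m,k,P,r$, then*
$$\inf_{r\text{-policies}}\ \sup_{P\text{-bounded harvests}}\mathbb E\ell=(1+o(1))\sqrt{\frac{\ln P}{2r}}.$$
*The same holds when the supremum is restricted to admissible harvests.*

***Proof of Theorem 3:*** Theorem 1 gives the lower bound. We prove the upper bound in three steps.

*Step 1: A potential for the idle capacity.* Define the convex function
$$\Phi(x)=\int_0^{(x-5\varepsilon\delta)^+}\min\{u,\varepsilon B\}\,du.$$
For each block put $J=\Phi'(\Delta)$. This value is determined at the start of the block, is nondecreasing from block to block, and is at most $\min\{\Delta^+,\varepsilon B\}$.

By Lemma 6(ii), pauses never increase $\Phi$. By (11) and $\sum T\le1+3B$, we have $\sum f=O(\delta/\varepsilon^2)$, and so $\sum f^2=O(\delta^3/\varepsilon^6)$. Since $\Phi'$ is 1-Lipschitz, the final value of $\Delta$ satisfies
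$$\Phi(\Delta_{\rm end})\le\sum Jf+O(\varepsilon\delta^2).\tag{12}$$

By Lemma 4, in expectation we may charge $x_i/2$ for each drop of a small node and $x_i$ for each other drop, plus $\theta$ per node and stage. This remains valid with the weight $J$, because $J$ is determined before the stage and the number of stages is bounded.

A node that is not small has $g_j>r^{-6}$. The choice of $\varepsilon$ then gives $n-j+1\le2\varepsilon n$. By (10), Lemma 5(iii) and $\sum v\le T$, the charge of a block is at most $4s/r^2$ plus
$$\frac c{n^2}\sum(n-j+1+2\varepsilon n)v\le\frac c{n^2}\big[(1+3\varepsilon)nT-(s-n)J\big].$$
The rule for ending a block gives
$$nJ\le\varepsilon sJ+\varepsilon n(T+ps)+\varepsilon nB\,\mathbf 1\{\text{last block}\}.$$

Multiply the charge by $J$, and write $u=J/n$. By (9), the terms $4s/r^2$ and the last-block term contribute $O(\varepsilon\delta^2)$ in total. What remains of a block's contribution is at most
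$$cs\big[(1+5\varepsilon)pu-(1-\varepsilon)u^2\big]+(1+4\varepsilon)cu(T-ps).$$
Maximize the bracket over $u$, and use $T-ps\le Hy$ in the second term. The contribution is at most
$$(1+O(\varepsilon))\frac{cp^2s}4+(1+4\varepsilon)cHJ\Big(\frac1n-\frac1{n'}\Big).$$

By Lemma 6(i) and (9), the first terms sum to at most $(1+O(\varepsilon))\delta^2/2$. Since $J$ is nondecreasing, summation by parts gives $\sum J(1/n-1/n')\le\varepsilon B/n_0$. The second terms therefore sum to at most $O(cB^2/n_0)=O(\varepsilon\delta^2)$. Thus (12) yields
$$\mathbb E\Phi(\Delta_{\rm end})\le(1+O(\varepsilon))\delta^2/2.$$
The quadratic part of $\Phi$ has width $\delta/\varepsilon$, so Jensen's inequality gives $\mathbb E\Delta_{\rm end}^+\le(1+O(\varepsilon))\delta$.

*Step 2: Overflow and unoffered capacity.* The first-frame offers of a stage have total variance at most $r^{-6}\sum_ix_i\le r^{-6}$. By Chebyshev's inequality, some stage overflows with probability at most $1/r$. The same variance bound shows that the expected unoffered capacity in frames, together with the rounding of pauses, is $O(1/r)$. By (2), the fractional system has
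$$\mathbb E\ell\le\mathbb E\Delta_{\rm end}^++O(1/r)\le(1+O(\varepsilon))\delta.$$

*Step 3: Whole slots.* We use the proportionate progress theorem [10]. If integers $0\le o_i\le h$ satisfy $\sum_io_i\le kh$, then there is a schedule of $h$ slots on $k$ channels with the following property. For every $t\le h$, the number of times node $i$ is scheduled in the first $t$ slots differs from $to_i/h$ by less than one.

Apply this theorem in each frame to the offers rounded down to whole packets. Without overflow, the condition on the sum holds. For $k=1$, it implies $o_i\le h$. For $k\ge2$, an offer is at most $kNP/m\le N/r^6$ packets, while a frame has at least $N/r^2$ slots.

The real policy uses failure counts in its dropping rule. It stops announcing upon overflow or when its budget is spent. Couple it with the fractional system by using the same randomness. While their drop decisions agree, cumulative attempts and offers differ by at most $2r$ packets per node. By (8), the quantities compared with a threshold differ by at most $4r$ packets.

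Each threshold is fresh and uniform over $\sqrt N$ packets, so some decision differs with probability $O(mr^2/\sqrt N)$. If none differs and there is no overflow, the throughputs differ by at most $4mr$ packets. Both effects on $\mathbb E\ell$ vanish as $N\to\infty$, uniformly over harvests. Finally, $L=(1+o(1))\ln P$. ∎

## VI. Extension to Densities Below One and Delayed Feedback

Spare capacity does not remove the logarithmic factor if the stored energy must stay small throughout the horizon. The statements below use packets and slots as units.

**Theorem 4 (Stored energy):** *Fix $0<D<1$. Assume (1), $r/\ln P\to\infty$ and $N\ge m/k$, and put $d=N/r$. For every $r$-policy there is an admissible, $P$-bounded, $(D,2kd/r)$-regular harvest on which, with probability $1-o(1)$,*
$$\max_tW(t)\ge(1-o(1))\frac{D^2\,kd\ln P}{4(1-D)}.$$

***Proof of Theorem 4:*** Use the harvest of Section III, in normalized units. Regularity follows from (5). Let $W=\max_tW(t)$. We may assume $W\le D^2\ln P/(4r(1-D))=o(1)$, since otherwise the claim holds. Then (5) gives $Z(t_*)\le1-D+o(1)$. Add an announcement at $t_*$ and apply (6) to $[0,t_*]$:
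$$(r+1)W+2\ge(1-o(1))\frac{D^2\ln P}{4(1-D)}.$$
Solve for $W$, multiply by $kN$, and fix a harvest by averaging. ∎

**Corollary 1 (The longest possible frame):** *Let $k=1$, fix $0<D<1$, and let $m\to\infty$ with $N\ge m\lceil\ln^2m\rceil$. A policy that announces once every $d$ slots can guarantee $\mathbb E\max_tW(t)=O(m)$ on all $(D,m)$-regular harvests if and only if $d=O(m/\ln m)$. This condition is also necessary when announcements are unlimited but outcomes reach the FC after $d$ slots.*

***Proof of Corollary 1:*** Sufficiency is Theorem 2(ii). For necessity, pass to a subsequence with $d\ln m/m\to\infty$. Put $d'=\min\{d,m\}$ and $r=\lceil\ln^2m\rceil$. On the first $rd'$ slots, the policy is an $r$-policy. This also holds with delayed feedback, because the next $d$ decisions depend only on outcomes that have already occurred. Theorem 4 with $P=m$ gives stored energy $\Omega(d'\ln m)$, which is not $O(m)$. ∎

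## VII. Conclusion

This paper determined how far the slot-by-slot adaptivity of UROP can be relaxed. Under the assumptions of Theorem 3, the optimal loss with $r$ announcements is asymptotically $\sqrt{\ln P/(2r)}$. The policy that attains it fixes each frame's length in advance, so the freedom to interrupt a frame gives no first-order gain. Under the assumptions of Corollary 1, stored energy of order $m$ is compatible with frames of order $m/\ln m$ slots, and with no longer ones.

The lower bounds are asymptotic, and their error terms have not been optimized for small networks. The exact loss remains open when $r$ is a power of $P$. For $k\ge2$ and $P>m/(kr^6)$, only the lower bound is proved here.
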